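\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\newcommand{\mG}{\mathrm{G}}
\newcommand{\mV}{\mathrm{V}}
\newcommand{\mE}{\mathrm{E}}
\newcommand{\betab}{\bm{\beta}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Sil}{\mathrm{Sil}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\TR}{T_{\mathrm R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Fundamental Limits of Private Summation by Random Gossip:\\
PPSC Is Optimal up to Constants under Random Wiretapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a network must gossip before it can publish the sum of its inputs without disclosing more than that sum. The inputs lie in an abelian group of order $q$, and neighbors meet at Poisson times. An eavesdropper reads all public messages and taps each meeting independently with probability $\eta\in(0,1)$, but does not observe the other meetings. We require $(\epsilon,\delta)$-differential privacy between all inputs with equal sums and error probability at most $\delta$, where $\epsilon\le1$ and $\delta\le1/100$. On every network, the least time over all protocols is, up to factors depending only on $\eta$,
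\[
\max_{1\le i<n}\ \frac1{c_i}\log\frac{i}{\delta+\epsilon/q},
\]
where $c_1\le\dots\le c_{n-1}$ are the weights of a Gomory--Hu tree. The bound is attained by the randomized Privacy-Preserving-Summation-Consistent (PPSC) algorithm of Liu, Wu, Manchester and Shi with uniform noise, which uses no knowledge of the network. For $\delta=0$ this algorithm is within a factor of four of every protocol, whatever the value of $\eta$, and the factor tends to one for long words. The results extend to passive coalitions. The proofs rest on an exact formula for the privacy loss, a refinement of Karger's cut-counting bound, and a signed test by which the eavesdropper isolates the executions in which a cut was silent.
\end{abstract}

\section{Introduction}

Consensus, distributed estimation and distributed optimization all rely on adding up values held at different nodes. These values are often sensitive, and the messages of a standard averaging algorithm reveal them. Independent noise protects them at the cost of accuracy \cite{huang}. Noise that cancels across the network preserves the sum, and it underlies both private consensus and secure aggregation \cite{mo,bell,gopa}. Such noise has to be arranged through private interactions between nodes. In a gossip network these interactions occur at random times \cite{boyd}, so privacy takes time to build up.

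Liu, Wu, Manchester and Shi \cite{liu} proposed a simple way to do this. At each interaction one node replaces its state by a random number and passes the difference to a neighbor. They proved privacy guarantees for a deterministic schedule. For the random schedule they bounded the time until every node has changed its state. They closed with two questions: which network structure is best, and what are the fundamental limits between privacy and computational efficiency?

This paper answers both questions for finite alphabets and an eavesdropper that taps a random fraction of the interactions. The main difficulty is the lower bound. A group of nodes that met no outsider has to disclose its partial sum. However, the eavesdropper does not know which groups were isolated, and the other executions can be biased so as to cancel this disclosure exactly (Example 2). A disconnected interaction graph is therefore not in itself a leak. We show that random wiretapping limits the benefit of every such strategy to a constant factor in time. The main results are as follows.
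\begin{itemize}
\item On every network, the least time for $(\epsilon,\delta)$-private summation is given by an explicit function of the Gomory--Hu weights, up to factors depending only on the tapping probability (Theorem \ref{thm:main}). The lower bound covers protocols with memory, full knowledge of the network, packets of any length and interactive public discussion. The upper bound is attained by randomized PPSC gossip.
\item If any exact protocol is $\epsilon$-private at time $T$, with $\epsilon\le 1$, then PPSC gossip is $\epsilon^2$-private at time $4T$. The constant $4$ in this statement is best possible. For long words the optimal time is $(1+o(1))\log q/\sigma$, where $\sigma$ is the strength of the network (Theorem \ref{thm:pure}).
\item The privacy loss of PPSC gossip is computed exactly in terms of the random-cluster model (Theorem \ref{thm:exact}). A cut-counting bound (Theorem \ref{thm:cuts}) turns this formula into explicit times.
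\end{itemize}
Since PPSC gossip depends on neither the network nor the adversary, it is optimal in this sense against every passive coalition at once. Throughout, privacy compares all inputs with the same sum. We do not claim optimality for the weaker notion that compares only inputs differing at two nodes.

Section \ref{sec:pre} sets up the model. Section \ref{sec:ppsc} analyzes PPSC gossip. Section \ref{sec:limits} gives the limits for arbitrary protocols, followed by examples and a discussion of earlier work. Section \ref{sec:con} concludes. The theorems are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Private Summation over a Gossip Network}

Let $\mG=(\mV,\mE)$ be a connected graph with $\mV=\{1,\dots,n\}$ and $n\ge2$. Node $i$ holds an input $\beta_i$ in a finite abelian group $\Gamma$ of order $q\ge2$. The endpoints of each edge $e$ have a \emph{contact} at the times of a Poisson process of rate $r_e>0$, independently over edges. In the standard gossip model \cite{boyd}, each node $i$ wakes at rate one and calls $j$ with probability $[\mathbf P]_{ij}$, so that $r_{ij}=[\mathbf P]_{ij}+[\mathbf P]_{ji}$.

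Each contact is \emph{tapped} with probability $\eta\in(0,1)$, independently of everything else, and is \emph{secure} otherwise. The nodes do not know which contacts are tapped. Secure contacts on $e$ occur at rate
\[
\lambda_e=(1-\eta)r_e .
\]

\begin{definition}\label{def:protocol}
In a protocol of duration $T$, the nodes have independent private random tapes and a public random tape. At each contact in $[0,T]$ the two endpoints exchange finitely many finite messages. The nodes then hold a finite public discussion, in which the public record determines who speaks next. A message may depend on everything its sender has seen and on all parameters of the model. The transcript $M$ consists of the public tape and the public discussion, and the output is a function of $M$. The eavesdropper's view consists of $M$ and the times, endpoints and contents of the tapped contacts.
\end{definition}

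\begin{definition}\label{def:secure}
A protocol is $(\epsilon,\delta)$-secure if the following hold.
\begin{enumerate}[(i)]
\item For every input, the event $\Err$ that the output differs from $\sum_i\beta_i$ has probability at most $\delta$.
\item For all inputs $\betab,\betab'$ with equal sums and every measurable set $R$,
\[
\PP_{\betab}(\mathrm{view}\in R)\le e^\epsilon\,\PP_{\betab'}(\mathrm{view}\in R)+\delta .
\]
\end{enumerate}
We write $T^\ast(\epsilon,\delta)$ for the infimum of the durations of such protocols.
\end{definition}

The public discussion is not charged to the duration. Logarithms are natural. The target parameters always satisfy
\[
0\le\epsilon\le1,\qquad 0\le\delta\le\tfrac1{100},\qquad \rho:=\delta+\epsilon/q>0 .
\]
In particular $\rho\le0.51$.

\subsection{Graph Theory Preliminaries}

For $F\subset\mE$ put $\lambda(F)=\sum_{e\in F}\lambda_e$. For $A\subset\mV$ let $\partial A$ be the set of edges with exactly one endpoint in $A$, and put $d(A)=\lambda(\partial A)$. The cut function is submodular:
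\[
d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y).
\]

A \emph{Gomory--Hu tree} is a tree on $\mV$ such that deleting any tree edge $\{x,y\}$ splits $\mV$ into the two sides of a minimum cut separating $x$ from $y$. The tree edge is given the weight of that cut. Such a tree exists and can be found with $n-1$ maximum flow computations \cite{gh}. Its sorted weights $c_1\le\dots\le c_{n-1}$ do not depend on the tree, and $c_1$ is the weight of a global minimum cut. We define
\begin{equation}\label{eq:theta}
\Theta(\rho)=\max_{1\le i<n}\frac{\log(i/\rho)}{c_i}.
\end{equation}

For a partition $\cP$ of $\mV$, let $\partial\cP$ be the set of edges joining different parts. The \emph{strength} of the network is
\[
\sigma=\min_{|\cP|\ge2}\frac{\lambda(\partial\cP)}{|\cP|-1}.
\]
Since $2\lambda(\partial\cP)=\sum_{A\in\cP}d(A)$, we have $\sigma\ge c_1/2$.

Let $\mathsf G_t$ be the graph on $\mV$ formed by the secure contacts in $[0,t]$, and let $k_t$ be its number of components. Consider the colorings $\chi$ of $\mV$ with $q$ colors in which node $1$ has a prescribed color, and let $\partial\chi$ be the set of bichromatic edges. Counting the colorings that are constant on the components of $\mathsf G_t$ gives
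\begin{equation}\label{eq:Z}
Z_q(t):=\EE\,q^{k_t-1}=\sum_\chi e^{-t\lambda(\partial\chi)},\qquad \PP(k_t>1)\le Z_q(t)-1 .
\end{equation}
The \emph{random-cluster measure} $\phi_t$ is the law of $\mathsf G_t$ reweighted by $q^{k_t-1}/Z_q(t)$. It satisfies the FKG inequality: any two events preserved under adding edges are nonnegatively correlated \cite[Theorem 3.8]{grimmett}.

\section{Randomized PPSC Gossiping}\label{sec:ppsc}

\subsection{The Algorithm}

We use the randomized algorithm of \cite{liu} in continuous time, with noise uniform on $\Gamma$.

\medskip
\noindent{\bf R-PPSC-Gossip Algorithm.} Each node starts with $x_i=\beta_i$.
\begin{enumerate}
\item At a contact between $i$ and $j$, one endpoint $i$ draws $\gamma$ uniformly from $\Gamma$ and sends $\omega=x_i-\gamma$ to $j$. The sender is chosen independently of the states.
\item The two nodes set $x_i\gets\gamma$ and $x_j\gets x_j+\omega$.
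\item At time $T$ every node publishes its state. The output is $\sum_ix_i$.
\end{enumerate}

The output is always correct. We write $\TR(\epsilon,\delta)$ for the infimum of the durations at which this algorithm is $(\epsilon,\delta)$-secure.

\subsection{Differential Privacy}

Call a vector in $\Gamma^n$ \emph{balanced} if its entries sum to zero on every component of $\mathsf G_T$.

\begin{theorem}\label{thm:exact}
Run R-PPSC-Gossip for time $T>0$, and let $\betab,\betab'$ have equal sums. The maximum log-likelihood ratio between the two views is exactly
\[
-\log\phi_T(\betab-\betab'\text{ is balanced}).
\]
Moreover, condition (ii) of Definition \ref{def:secure} holds with each of the parameter pairs
\[
\Big(\log\frac{Z_q(T)}{\PP(k_T=1)},\ 0\Big)\qquad\text{and}\qquad\big(0,\ \PP(k_T>1)\big).
\]
\end{theorem}

If the inputs differ exactly at $u$ and $v$, the loss is minus the logarithm of the $\phi_T$-probability that $u$ and $v$ are connected. This probability is the two-point function of the $q$-state Potts model. The loss is finite at every positive time, although some nodes may publish their inputs unchanged.

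\subsection{Convergence Rate}

To bound $Z_q$ we need to count cuts of small weight. The classical bounds \cite{lp,karger} treat all $n$ nodes as if they were as weakly attached as the weakest one. The next theorem charges each node only for its own Gomory--Hu weight.

\begin{theorem}\label{thm:cuts}
For every weighted graph and every $t\ge0$,
\[
Z_2(t)-1=\sum_{\{A,\mV\setminus A\}}e^{-t\,d(A)}\le\frac32\Big(\prod_{i=1}^{n-1}\big(1+2e^{-tc_i/4}\big)-1\Big),
\]
where the sum is over the unordered partitions of $\mV$ into two nonempty sets.
\end{theorem}

\begin{theorem}\label{thm:upper}
\begin{enumerate}[(i)]
\item For $t\ge16\,\Theta(\rho)$ we have $\PP(k_t>1)\le\rho/2$.
\item $\TR(\epsilon,\delta)\le20\,\Theta(\rho)$.
\item For $\epsilon>0$ we have $\sigma\TR(\epsilon,0)\le\log\big(1+q(n-1)/\epsilon\big)$.
\end{enumerate}
\end{theorem}

\section{Fundamental Limits}\label{sec:limits}

\subsection{The Optimal Time}

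The following is the main result.

\begin{theorem}\label{thm:main}
For every network, every $\Gamma$, every $\eta\in(0,1)$, and all $\epsilon\le1$ and $\delta\le1/100$ with $\rho=\delta+\epsilon/q>0$,
\[
\frac{\eta(1-\eta)}{200}\,\Theta(\rho)\ \le\ T^\ast(\epsilon,\delta)\ \le\ \TR(\epsilon,\delta)\ \le\ 20\,\Theta(\rho).
\]
\end{theorem}

The ratio of the two bounds does not depend on the size of the network, its topology, the rates, the alphabet or the privacy level. The lower bound uses only $M$ and the number of tapped contacts on each edge. It therefore holds even if the eavesdropper cannot read the tapped packets.

\begin{remark}{\rm
Take $\eta=1/2$ and $\epsilon=0$. By Theorems \ref{thm:exact}, \ref{thm:upper} and \ref{thm:main}, for $\delta\le1/100$ the time at which $\mathsf G_t$ is connected with probability $1-\delta$ lies between $\Theta(\delta)/800$ and $16\,\Theta(\delta)$. This locates the connectivity threshold of an arbitrary random graph process with independent Poisson edges, up to a universal factor.}
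\end{remark}

\subsection{Pure Differential Privacy}

For $\delta=0$ the comparison is much tighter and does not depend on $\eta$.

\begin{theorem}\label{thm:pure}
Let $0<\epsilon\le1$ and $\eta\in(0,1)$.
\begin{enumerate}[(i)]
\item If some protocol of duration $T$ is $(\epsilon,0)$-secure, then
\[
Z_q(4T)\le\cosh^2(\epsilon/2),
\]
and R-PPSC-Gossip of duration $4T$ is $(\epsilon^2,0)$-secure. The last statement fails if $4$ is replaced by a smaller constant.
\item We have
\[
\log q-\epsilon\ \le\ \sigma T^\ast(\epsilon,0)\ \le\ \sigma\TR(\epsilon,0)\ \le\ \log\big(1+q(n-1)/\epsilon\big).
\]
\end{enumerate}
\end{theorem}

Part (i) gives $\TR(\epsilon,0)\le4T^\ast(\epsilon,0)$. By part (ii), both times equal $(1+o(1))\log q/\sigma$ when $\log(n/\epsilon)=o(\log q)$. In this regime a secure contact protects one nat of data, however many bits are exchanged in it.

\subsection{Coalitions, Integer Inputs and Other Functions}

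A \emph{passive coalition} $C\subset\mV$ follows the protocol and adds its inputs, tapes, contacts and messages to the view. Privacy is then required between inputs that have equal sums and agree on $C$.

\begin{proposition}
Suppose $H=\mV\setminus C$ has at least two nodes and induces a connected graph. Then Theorems \ref{thm:exact}, \ref{thm:upper}, \ref{thm:main} and \ref{thm:pure} hold against $C$, with all graph quantities computed in the subgraph induced by $H$.
\end{proposition}
\begin{proof}
In R-PPSC-Gossip the packets are independent and uniform (Appendix B). The states and noise values of $C$ are functions of its inputs and packets. After the known packets are subtracted, the view is that of the algorithm on $H$, together with independent data whose law does not depend on the inputs of $H$.

For the lower bounds, give $C$ zero inputs and include its tapes, contacts and messages in $M$. If no contact joins different parts of a partition of $H$, these parts interact only through messages recorded in $M$. So Lemma \ref{lem:silence} holds for partitions of $H$, and Appendices E and F apply unchanged.
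\end{proof}

The lower bounds here allow the protocol to know $C$, whereas R-PPSC-Gossip does not know it.

\begin{proposition}\label{prop:int}
Let the inputs lie in $\{0,\dots,q-1\}$, with sums taken in $\mathbb Z$. Then the lower bound of Theorem \ref{thm:main} holds. If $q\ge n$ or $\delta\ge\epsilon/q$, then R-PPSC-Gossip modulo $nq$ is $(\epsilon,\delta)$-secure within time $80\,\Theta(\rho)$.
\end{proposition}
\begin{proof}
Appendix E covers this input set. Under either hypothesis, $\delta+\epsilon/(nq)\ge\rho^2/2\ge\rho^4$. Now use Theorem \ref{thm:upper} and $\Theta(\rho^4)\le4\Theta(\rho)$.
\end{proof}

Letting $q\to\infty$ in the lower bound shows that exact summation of real inputs with $\delta=0$ is impossible in finite time. Pure differential privacy under random gossip thus requires finite precision.

The next result shows that for $\epsilon=0$ no function takes longer than the sum, up to the factors in Theorem \ref{thm:main}.

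\begin{proposition}
Let $0<\delta\le1/100$. Any function $f$ on $\Gamma^n$ can be computed without error in duration $16\,\Theta(\delta)$, so that inputs with the same value of $f$ give views at total variation distance at most $\delta$.
\end{proposition}
\begin{proof}
Run R-PPSC-Gossip over the group $\Gamma^n$. Node $j$ starts with $\beta_j$ in coordinate $j$ and zeros elsewhere. All nodes except node $1$ publish their final states. Node $1$ adds its own state, learns $\betab$, and announces $f(\betab)$. If $k_T=1$, the published states are uniform and independent of the tapped data, for every input. Apply Theorem \ref{thm:upper}(i).
\end{proof}

\subsection{Optimal Network Structure}

Consider the standard gossip model, where the designer chooses $\mathbf P$. Edges of rate zero are deleted.

\begin{proposition}
Every $\mathbf P$ giving a connected network satisfies
\[
\Theta(\rho)\ge\frac{\log(\lfloor n/2\rfloor/\rho)}{4(1-\eta)},\qquad \sigma\le(1-\eta)\frac n{n-1}.
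\]
If every non-root node calls its parent in a fixed rooted spanning tree, then
\[
\Theta(\rho)\le\frac{\log(n/\rho)}{1-\eta},\qquad\sigma\ge1-\eta .
\]
\end{proposition}
\begin{proof}
We have $\lambda(\mE)=(1-\eta)n$, so the partition into singletons gives the bound on $\sigma$. At least half of the nodes have $d(\{x\})\le4(1-\eta)$. Root a Gomory--Hu tree at a node with the largest $d(\{x\})$. The edge from $x$ to its parent has weight at most $d(\{x\})$, so $c_{\lfloor n/2\rfloor}\le4(1-\eta)$. For the tree schedule, every partition $\cP$ is crossed by at least $|\cP|-1$ tree edges, each with $\lambda_e\ge1-\eta$.
\end{proof}

For fixed $\eta$, the best time is therefore of order $\log(n/\rho)$ on every connected graph. Any schedule whose minimum cut is bounded below attains this order. The diameter and the spectral gap play no role.

\subsection{Examples}

\noindent{\bf Example 1.} Join $\ell\ge2$ cliques of size $m$ in a chain by single edges, and let each node call a uniform neighbor. Fix $\eta$. The weights $c_1,\dots,c_{\ell-1}$ have order $1/m$ and the others have order one. Hence $T^\ast$ has order $m\log(\ell/\rho)$. A bound using only the minimum cut gives $m\log(n/\rho)$. The encryption time of \cite{liu}, by which every node has had a contact, has order $\log(n/\rho)$ in our time units. It can thus be far shorter than the time any protocol needs for privacy.

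\medskip
\noindent{\bf Example 2.} The assumption $\eta>0$ cannot be dropped. Take $\eta=0$, a tree with unit rates, and $T=\log q$. Let the first contact on each edge transfer a uniform \emph{nonzero} element of $\Gamma$, and let later contacts do nothing. An edge has no contact with probability $1/q$, so its transfer is exactly uniform. The published states reveal only the sum. Yet $\mathsf G_T$ is disconnected with probability tending to one as $n\to\infty$.

\medskip
\noindent{\bf Example 3.} Take uniform gossip on the complete graph with $q=2$, and two inputs differing at two nodes. By Theorem \ref{thm:exact}, the loss is minus the logarithm of the Curie--Weiss two-point function at inverse temperature $(1-\eta)T$. By \cite[Chapter 2]{fv}, it stays bounded as $n\to\infty$ exactly when $(1-\eta)T>1$. A single transfer is thus hidden in constant time, while hiding everything except the sum takes time of order $\log n$.

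\subsection{Discussions}

Analyses of canceling noise on random graphs give sufficient conditions for particular protocols, through the connectivity of the honest nodes \cite{bell,gopa,inca}. The message lower bounds for private summation in \cite{ck,bno} assume a fixed communication pattern. The recent works \cite{cky,sun} study communication and randomness rates when the channels are given. Theorem \ref{thm:main} concerns random, partly hidden contacts, and it is tight on each individual network. The idea that hiding who talks to whom is a cryptographic resource appears in \cite{ikos}.

The strength is the secret key capacity of a network whose edges share keys at fixed rates \cite{nn}. Theorem \ref{thm:pure}(ii) reaches the same quantity for a different reason. Our packets have unlimited length, and the limit comes from the probability that no packet is sent.

Several tools are adapted from earlier work. Identity \eqref{eq:Z} is the Fortuin--Kasteleyn representation \cite{grimmett}, and related spin models describe the loss of information under charge-conserving noise in physics \cite{hauser}. Lemma \ref{lem:merge} follows the merging argument of \cite{lp}. Beideman, Chandrasekaran and Wang \cite{bcw} showed that a near-minimum cut is determined by a small number of terminals. Lemma \ref{lem:terminals} refines this by bounding the total Gomory--Hu weight of the terminals. The alternating weights in Lemma \ref{lem:test} are of the kind used to estimate unseen species \cite{gt} and in lossy population recovery \cite{ms}.

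\section{Conclusions}\label{sec:con}

We have characterized the time needed for private summation on every gossip network under random wiretapping, up to factors depending only on the tapping probability. Randomized PPSC gossip attains this time. Memory, knowledge of the network and public interaction can save at most a constant factor, and at most a factor of four under pure privacy. The optimal time remains undetermined in general in three cases: no tapping, privacy only between inputs differing at two nodes, and small integer alphabets with $\delta<\epsilon/q$.

\section*{Appendices}

\subsection*{A. Key Lemmas}

\begin{lemma}\label{lem:merge}
Given $\mathsf G_t$, the variable $k_{t+s}-1$ is stochastically dominated by a binomial variable with parameters $k_t-1$ and $e^{-\sigma s}$.
\end{lemma}
\begin{proof}
While the components form a partition $\cP$ with $k$ parts, $k-1$ drops by one at rate $\lambda(\partial\cP)\ge\sigma(k-1)$. Compare with a population of $k_t-1$ individuals that die independently at rate $\sigma$. Couple the two processes so that, whenever the counts agree, a death forces a merger.
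\end{proof}

The next lemma uses the fractional form of the Lov\'asz--Cherkassky theorem \cite{lovasz,cherkassky}. Let $U$ be a set of terminals in an undirected graph with nonnegative capacities. For $u\in U$, let $\ell_u$ be the least capacity of a cut separating $u$ from $U\setminus\{u\}$. The theorem states that there is a weighted family of paths between distinct terminals, respecting the capacities, in which the paths ending at each $u$ have total weight $\ell_u$.

Root a Gomory--Hu tree at node $1$. Let $c(x)$ be the weight of the edge from $x$ to its parent, and put $c(1)=0$.

\begin{lemma}\label{lem:terminals}
Every nonempty proper subset $A$ of $\mV$ contains a nonempty set $S$ such that
\begin{enumerate}[(i)]
\item $d(X)\ge d(A)$ whenever $S\subset X\subset A$;
\item $\sum_{x\in S}c(x)\le2d(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a nonempty $S\subset A$ admissible if it satisfies (i). The set $A$ is admissible. Choose an admissible $S$ of least size and, subject to that, of least total depth in the tree. For $x\in S$ put
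\[
\ell_x=\min\{d(Y):\ Y\subset A,\ Y\cap S=\{x\}\}.
\]

We first show that $c(x)\le\ell_x$. Suppose $c(x)>\ell_x$. Let $Y$ attain $\ell_x$, and let $p$ be the parent of $x$. Every cut separating $x$ from $p$ has weight at least $c(x)$, so $p\in Y$. Consider any $X$ with $(S\setminus\{x\})\cup\{p\}\subset X\subset A$. If $x\in X$, then $d(X)\ge d(A)$. Otherwise $X\cap Y$ separates $p$ from $x$, and $S\subset X\cup Y\subset A$. Therefore
\[
d(X)\ge d(X\cup Y)+d(X\cap Y)-d(Y)\ge d(A)+c(x)-\ell_x>d(A).
\]
So replacing $x$ by $p$ gives an admissible set of smaller total depth, a contradiction.

It remains to show that $\sum_{x\in S}\ell_x\le2d(A)$. For $|S|=1$ this follows by taking $Y=A$. Otherwise contract $\mV\setminus A$ to a node $o$, and apply the Lov\'asz--Cherkassky theorem to the terminals $S\cup\{o\}$. By (i), $\ell_o=d(A)$. Let $a_x$ be the weight of the paths between $x$ and $o$, so that $\sum_xa_x=d(A)$.

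Suppose $\ell_x\ge2a_x$ for some $x$. Then the paths between $S\setminus\{x\}$ and $x$ have weight $\ell_x-a_x\ge a_x$. Continue weight $a_x$ of them along the paths from $x$ to $o$. Together with the other paths to $o$, this gives a feasible flow of value $d(A)$ from $S\setminus\{x\}$ to $o$. Hence $S\setminus\{x\}$ is admissible, a contradiction. Thus $\ell_x<2a_x$ for all $x$, and (ii) follows by summation.
\end{proof}

For $F\subset\mE$, let $\Sil(F)$ be the event that no contact, tapped or secure, occurs on $F$ during $[0,T]$.

\begin{lemma}\label{lem:silence}
Run any protocol on independent random inputs, and let $\cP$ be a partition of $\mV$. For every $A\in\cP$ there is a function $y_A$ such that
\[
\PP\Big(y_A(M)\ne\sum_{i\in A}\beta_i\ \Big|\ \Sil(\partial\cP)\Big)\le\PP\big(\Err\mid\Sil(\partial\cP)\big).
\]
\end{lemma}
\begin{proof}
Condition on $\Sil(\partial\cP)$ and on the public tape. The private data of the parts, namely their inputs, tapes and internal contacts, are independent. Each message in $M$ is a function of the earlier messages and the data of one part. Conditioning on it therefore preserves this independence.

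So given $M$, the input sums over $A$ and over its complement are independent. Their total takes any given value with probability at most the largest atom of the sum over $A$. Let $y_A(M)$ be the position of that atom.
\end{proof}

By the \emph{execution} we mean all random variables other than the marks saying which contacts are tapped. Let $N(F)$ be the number of tapped contacts on $F$, and define
\[
\Lambda(F)=\frac{T\lambda(F)}{1-\eta},\qquad W_F=e^{\Lambda(F)}\Big(-\frac{1-\eta}{\eta}\Big)^{N(F)} .
\]
Then $\PP(\Sil(F))=e^{-\Lambda(F)}$, and $W_F$ is a function of the view.

\begin{lemma}\label{lem:test}
\begin{enumerate}[(i)]
\item $\EE(W_F\mid\text{execution})=e^{\Lambda(F)}\mathbf 1_{\Sil(F)}$. Hence every bounded function $Y$ of the execution satisfies $\EE(W_FY)=\EE(Y\mid\Sil(F))$.
\item $\EE(W_FW_{F'}\mid\text{execution})\ge0$, and $\EE(W_FW_{F'})=e^{\Lambda(F\cap F')/\eta}$.
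\end{enumerate}
\end{lemma}
\begin{proof}
Put $\zeta=-(1-\eta)/\eta$. Given the execution, the marks are independent, and each contact on $F$ contributes a factor $1-\eta+\eta\zeta=0$. This proves (i).

For (ii), write $W_FW_{F'}=W_{F\cap F'}^2W_{F\triangle F'}$. The two factors are independent, both unconditionally and given the execution. By (i), the second has mean one and a nonnegative conditional mean. Finally, $N(F)$ is Poisson with mean $\eta\Lambda(F)$, so
\[
\EE W_F^2=\exp\big(2\Lambda(F)+\eta\Lambda(F)(\zeta^2-1)\big)=e^{\Lambda(F)/\eta}.\qedhere
\]
\end{proof}

\subsection*{B. Proof of Theorem \ref{thm:exact}}

Given the schedule, the marks and the past, a packet $\omega=x_i-\gamma$ is uniform. So the packets are independent and uniform for every input. Each packet is subtracted at one node and added at another.

Subtract the tapped packets from the published states. The view is then equivalent to the tapped data together with $\betab+\mathbf z$, where $\mathbf z$ is the net effect of the secure packets. The tapped data are independent of $\mathbf z$, and their law does not depend on $\betab$.

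Given $\mathsf G_T$, the vector $\mathbf z$ is a sum of independent uniform elements of subgroups of $\Gamma^n$. It is therefore uniform on the subgroup they generate, which consists of the $q^{n-k_T}$ balanced vectors. Its law is
\[
\mu(z)=q^{-n}\,\EE\big(q^{k_T}\mathbf 1_{\{z\text{ balanced}\}}\big)=\mu(0)\,\phi_T(z\text{ balanced}).
\]

Put $w=\betab-\betab'$. Being balanced is preserved under adding edges, and a sum of balanced vectors is balanced. The FKG inequality gives
\[
\mu(z+w)\ge\mu(z)\,\phi_T(w\text{ balanced}),
\]
with equality at $z=0$. The likelihood ratio at the observation $\betab+z$ is $\mu(z)/\mu(z+w)$, so the formula follows.

If $k_T=1$, then $w$ is balanced. Hence $\phi_T(w\text{ balanced})\ge\PP(k_T=1)/Z_q(T)$, which gives the first parameter pair. Given $k_T=1$, the two views have the same law, which gives the second.\hfill$\square$

\subsection*{C. Proof of Theorem \ref{thm:cuts}}

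The equality is \eqref{eq:Z}. For the inequality we may assume that distinct cuts have distinct weights. Indeed, approximate $\lambda$ by generic positive weights on all pairs of nodes. Along a subsequence these share a Gomory--Hu tree, which is also a Gomory--Hu tree in the limit.

Let $A$ be a nonempty proper subset of $\mV$. Apply Lemma \ref{lem:terminals} to $A$ and to $\mV\setminus A$, obtaining $S$ and $S'$. Suppose $S\subset X\subset\mV\setminus S'$. Part (i) of the lemma gives $d(X\cap A)\ge d(A)$ and $d(X\cup A)\ge d(A)$. By submodularity, $d(X)\ge d(A)$. So $A$ is the unique minimizer of $d$ among these $X$, and the map $A\mapsto(S,S')$ is injective. Part (ii) gives
\[
e^{-td(A)}\le\prod_{x\in S\cup S'}e^{-tc(x)/4}.
\]

Sum the right side over pairs of disjoint nonempty sets. Each node lies in $S$, in $S'$ or in neither. Node $1$ contributes a factor at most $3$, and at least one other node lies in $S\cup S'$. The total is at most $3\big(\prod_i(1+2e^{-tc_i/4})-1\big)$. Each unordered cut arises from two sets $A$, which completes the proof.\hfill$\square$

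\subsection*{D. Proof of Theorem \ref{thm:upper}}

(i) Write $\Theta=\Theta(\rho)$. For $t\ge16\Theta$ we have $e^{-tc_i/4}\le(\rho/i)^4$. Since $\sum_i i^{-4}<1.083$ and $\rho\le0.51$, Theorem \ref{thm:cuts} gives
\begin{equation}\label{eq:Z2}
Z_2(t)-1\le\tfrac32\big(e^{2.166\rho^4}-1\big)\le0.47\rho .
\end{equation}
Now use \eqref{eq:Z}.

(ii) If $\delta\ge\rho/2$, use (i) and the second parameter pair of Theorem \ref{thm:exact}. Otherwise $\epsilon/q>\rho/2$. Then $\epsilon>\rho$ and $q-1<2/\rho-1\le\rho^{-2}$. For $s=4\Theta$ we have $\sigma s\ge2c_1\Theta\ge2\log(1/\rho)$, so $(q-1)e^{-\sigma s}\le1$. Lemma \ref{lem:merge} gives
\[
Z_q(20\Theta)\le\EE\big(1+(q-1)e^{-\sigma s}\big)^{k_{16\Theta}-1}\le Z_2(16\Theta).
\]
By \eqref{eq:Z}, \eqref{eq:Z2} and Theorem \ref{thm:exact}, the loss at time $20\Theta$ is at most
\[
\log\frac{1+0.47\rho}{1-0.47\rho}\le\rho<\epsilon .
\]

(iii) Put $a=e^{-\sigma T}$. Lemma \ref{lem:merge} with $t=0$ gives $Z_q(T)\le(1+(q-1)a)^{n-1}$ and $\PP(k_T=1)\ge(1-a)^{n-1}$. The loss is therefore at most
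\[
(n-1)\log\Big(1+\frac{qa}{1-a}\Big)\le\frac{q(n-1)}{e^{\sigma T}-1}.
\]
The right side equals $\epsilon$ at the stated time.\hfill$\square$

\subsection*{E. Proof of Theorem \ref{thm:main}}

Only the first inequality remains. To cover Proposition \ref{prop:int} as well, let the input set $\mathcal X$ be either $\Gamma$ or $\{0,\dots,q-1\}\subset\mathbb Z$. Fix an $(\epsilon,\delta)$-secure protocol of duration $T$, and put
\[
\tau_i=\frac{Tc_i}{\eta(1-\eta)} .
\]
We prove that
\begin{equation}\label{eq:three}
\tau_1\ge\tfrac1{13},\qquad\log(1/\rho)\le5+\tau_1,\qquad\log i\le10+2\tau_i\quad(1\le i<n).
\end{equation}
Since $\tau_1\le\tau_i$, these give $\log(i/\rho)\le15+3\tau_i\le200\tau_i$ for every $i$, which is the claim.

We use privacy in the following form. Let $(\betab,\betab')$ be an exchangeable pair of random inputs with equal sums, and run the protocol on $\betab$. Let $Q$ be the law of $(\mathrm{view},\betab)$ and $Q'$ the law of $(\mathrm{view},\betab')$. Averaging Definition \ref{def:secure}(ii) over the pair gives, for every event $D$,
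\begin{equation}\label{eq:QQ}
Q(D)\le e^\epsilon Q'(D)+\delta,\qquad Q'(D)\le e^\epsilon Q(D)+\delta .
\end{equation}

\medskip
\noindent\emph{Step 1: one cut.} Choose $A$ with $d(A)=c_1$, and nodes $u\in A$ and $v\notin A$. Let $\beta_u,\beta_v$ be independent and uniform on $\mathcal X$, and let all other inputs be zero. Let $\betab'$ be a conditionally independent copy of $\betab$ given the sum. Write $\Sil=\Sil(\partial A)$ and $W=W_{\partial A}$. Then $\PP(\Sil)=e^{-\eta\tau_1}\ge e^{-\tau_1}$ and $\EE W^2=e^{\tau_1}$.

Take $y_A$ from Lemma \ref{lem:silence}, and let $D=\{(\mathrm{view},\mathbf b):y_A(M)=b_u\}$. Given the sum, $\beta'_u$ is uniform on its possible values and independent of the run. Hence
\[
Q'(D)\le\frac{|\mathcal X+\mathcal X|}{q^2}\le\frac{2q-1}{q^2}\le\min\Big\{\frac34,\frac2q\Big\},
\]
and the same bound holds conditionally on $\Sil$.

By Lemma \ref{lem:silence}, $Q(D^c)\le\PP(\Sil^c)+\delta\le\tau_1+\delta$. So \eqref{eq:QQ} gives
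\[
\tfrac14\le Q'(D^c)\le e(\tau_1+\delta)+\delta .
\]
With $\delta\le1/100$ this yields $\tau_1\ge1/13$.

Next, Lemmas \ref{lem:silence} and \ref{lem:test}(i) give
\[
\int_DW\,d(Q-Q')\ge\big(1-\delta e^{\tau_1}\big)-\tfrac34\ge\tfrac14-\rho e^{\tau_1}.
\]
Apply \eqref{eq:QQ} separately to the parts of $D$ on which $Q-Q'$ is positive and negative. This gives
\[
|Q-Q'|(D)\le(e^\epsilon-1)Q'(D)+2\delta\le4\rho .
\]
Since $\int W^2\,d(Q+Q')=2e^{\tau_1}$, the Cauchy--Schwarz inequality yields
\[
\tfrac14-\rho e^{\tau_1}\le\sqrt{8\rho e^{\tau_1}} .
\]
This is false when $\rho e^{\tau_1}\le e^{-5}$, which proves the second inequality in \eqref{eq:three}.

\medskip
\noindent\emph{Step 2: many cuts.} Delete the $i$ lightest edges of a Gomory--Hu tree. The $i+1$ resulting components are the nodes of a tree whose edges are the deleted ones. At least half of these nodes have degree at most two. The boundary of a component in $\mG$ is covered by the cuts of its incident deleted edges. So there are $m\ge i/2$ disjoint nonempty sets $A_1,\dots,A_m$ with $d(A_j)\le2c_i$.

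Put $B=e^{2\tau_i}$. Since $\log(2\cdot10^4)<10$, it suffices to show that $m<10^4B$. Suppose instead that $B/m\le10^{-4}$.

Write $W_j=W_{\partial A_j}$ and $\Sil_j=\Sil(\partial A_j)$. By Lemma \ref{lem:test}, $\EE W_j=1$ and $\EE W_j^2\le B$. An edge of $\partial A_j$ lies in at most one other $\partial A_l$. Since $e^x-1$ is superadditive on $[0,\infty)$,
\[
\sum_{l\ne j}\big(\EE W_jW_l-1\big)\le e^{\Lambda(\partial A_j)/\eta}-1\le B .
\]
Consequently
\begin{equation}\label{eq:second}
\sum_{j,l}\EE W_jW_l\le m^2+2mB .
\end{equation}

Fix a nonzero $g\in\mathcal X$ and one node in each $A_j$. Let $s_1,\dots,s_m$ be independent uniform signs. The chosen node of $A_j$ holds $0$ if $s_j=1$ and $g$ otherwise. All other nodes hold zero. Obtain $\betab'$ by applying a uniform random permutation $\pi$ to the signs. Apply Lemma \ref{lem:silence} to $\{A_j,\mV\setminus A_j\}$, and put $\hat s_j=1$ if $y_{A_j}(M)=0$ and $\hat s_j=-1$ otherwise. The variables
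\[
U=\sum_jW_j\hat s_js_j,\qquad U'=\sum_jW_j\hat s_js_{\pi(j)}
\]
are the same function evaluated at $(\mathrm{view},\betab)$ and at $(\mathrm{view},\betab')$.

We first show that $U$ is close to $m$. Let $X=\sum_j\mathbf 1_{\Sil_j}/\PP(\Sil_j)$. This is the conditional mean of $\sum_jW_j$ given the execution. So $\EE X=m$, and $\operatorname{Var}X\le2mB$ by \eqref{eq:second}. Therefore
\[
\sum_j\PP(\Err\mid\Sil_j)=\EE(X\mathbf 1_{\Err})\le m\delta+\sqrt{2\delta mB}.
\]
Lemmas \ref{lem:silence} and \ref{lem:test}(i) now give
\[
\EE U=\sum_j\EE(\hat s_js_j\mid\Sil_j)\ge m-2m\delta-2\sqrt{2\delta mB}.
\]
The signs $\hat s_js_j$ are functions of the execution. By Lemma \ref{lem:test}(ii) and \eqref{eq:second}, $\EE U^2\le m^2+2mB$. Hence
\[
\EE\Big(\frac Um-1\Big)^2\le\frac{2B}m+4\delta+4\sqrt{\frac{2\delta B}m}<\frac1{20},
\]
and $\PP(U\ge m/2)\ge4/5$.

We next show that $U'$ is small. Put $\bar s=m^{-1}\sum_js_j$ and condition on everything except $\pi$. Then $U'$ has mean $\bar s\sum_jW_j\hat s_j$. By the variance formula for sampling without replacement, its variance is at most $\frac m{m-1}\sum_jW_j^2\le2\sum_jW_j^2$. Since $\EE\bar s^2=1/m$, the Cauchy--Schwarz inequality gives
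\[
\EE|U'|\le(1+\sqrt2)\sqrt{mB}.
\]
So $\PP(U'\ge m/2)<1/20$. Now \eqref{eq:QQ} requires $4/5\le e/20+1/100$, which is false. This proves the third inequality in \eqref{eq:three}.\hfill$\square$

\subsection*{F. Proof of Theorem \ref{thm:pure}}

Fix an $(\epsilon,0)$-secure protocol of duration $T$, and let $\betab$ be uniform on $\Gamma^n$. Given the view, $\betab$ lies in the set of $q^{n-1}$ inputs with the announced sum. Let $h$ be its conditional density with respect to the uniform law on that set. By privacy, $\max h\le e^\epsilon\min h$ almost surely.

(i) Keep the rules of the protocol and the secure rates, but change the rate of tapped contacts on each edge $e$ to $\lambda_e$. Since $\eta>0$, the new law has a density with respect to the old one. This density depends only on the numbers of tapped contacts, which are part of the view. Multiplying by it preserves zero error and, as $\delta=0$, the privacy inequality. So we may assume that $\eta=1/2$.

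Put $a=\min h$ and $b=\max h$. Averaging $(h-a)(b-h)\ge0$ shows that the mean of $h^2$ under the uniform law is at most
\[
a+b-ab\le\frac{(a+b)^2}{4ab}\le\cosh^2(\epsilon/2).
\]
Consider the characters $\chi(\betab)=\prod_i\chi_i(\beta_i)$ of $\Gamma^n$ with $\chi_1$ trivial. They form an orthonormal basis on each set of inputs with a given sum. Parseval's identity yields
\begin{equation}\label{eq:parseval}
\sum_\chi\EE\big|\EE(\chi(\betab)\mid\mathrm{view})\big|^2\le\cosh^2(\epsilon/2).
\end{equation}

Regard $\chi$ as a coloring of $\mV$ by the $q$ characters of $\Gamma$. The value $\chi(\betab)$ depends only on the input sums over the color classes. By Lemma \ref{lem:silence}, there is a function $y_\chi$ of modulus one with $\chi(\betab)=y_\chi(M)$ almost surely on $\Sil(\partial\chi)$. Lemma \ref{lem:test} and the Cauchy--Schwarz inequality give
\[
1=\Big|\EE\big(W_{\partial\chi}\,\overline{y_\chi(M)}\,\chi(\betab)\big)\Big|^2\le e^{4T\lambda(\partial\chi)}\,\EE\big|\EE(\chi(\betab)\mid\mathrm{view})\big|^2 .
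\]
With \eqref{eq:Z} and \eqref{eq:parseval} this proves $Z_q(4T)\le\cosh^2(\epsilon/2)$.

Put $s=\sinh^2(\epsilon/2)$, so that $s\le0.28\epsilon^2$. By \eqref{eq:Z} and Theorem \ref{thm:exact}, the loss of R-PPSC-Gossip at time $4T$ is at most $\log\frac{1+s}{1-s}\le\epsilon^2$.

For sharpness, take two nodes with $\Gamma=\mathbb Z_2$ and $\lambda=1$. Let both nodes flip their bits at every contact and publish them at time $T$. The unknown mask is the parity of a Poisson variable of mean $T$, so the loss is $\epsilon=2\operatorname{artanh}(e^{-2T})$. The loss of R-PPSC-Gossip at time $cT$ is $2\operatorname{artanh}(e^{-cT})$. For $c<4$ and large $T$, this exceeds $\epsilon^2$.

(ii) The upper bound is Theorem \ref{thm:upper}(iii). For the lower bound, let $\cP$ attain $\sigma$ and have $k$ parts. Condition on $N(\partial\cP)=0$, an event determined by the view. Then $\Sil(\partial\cP)$ has probability $e^{-\sigma T(k-1)}$. On that event Lemma \ref{lem:silence} recovers all $k$ partial sums from $M$.

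On the other hand $h\le e^\epsilon$, so any guess of these sums from the view succeeds with probability at most $e^\epsilon q^{-(k-1)}$. Hence $\sigma T\ge\log q-\epsilon/(k-1)\ge\log q-\epsilon$.\hfill$\square$

\end{document}
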